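# Expectation value estimation with quantum memory: the optimal tradeoff between gates and stored copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation value of a known Hamiltonian can be estimated from few copies of a state with large circuits, or from many copies with small circuits. Collective measurements cannot improve the optimal number of copies. We show that they do improve the total number of gates, and we determine by how much. For an $n$-qubit Hamiltonian $H$ whose Pauli coefficients have one-norm $\lambda$, we give a protocol that measures $k$ copies at a time, in polylogarithmic depth and with $\tilde O(n)$ gates per copy. It divides the usual sampling overhead $\lambda^2/\epsilon^2$ by $k$. For random Pauli Hamiltonians, we prove that the optimal total gate count is $\|H\|^2/\epsilon^2+\lambda/\epsilon+\lambda^2/(k\epsilon^2)$, up to factors polynomial in $n$ and in the logarithm of the precision. The lower bound allows arbitrary circuits tailored to $H$, ancillas, mid-circuit measurements and unlimited classical feedforward. We also show that, given enough memory, every observable can be measured with asymptotically minimal variance using $O(n)$ gates per copy.

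## I. Introduction

Many quantum experiments and algorithms end by estimating an expectation value $\mathrm{Tr}(\rho H)$ of a known observable. This consumes both copies of $\rho$ and quantum gates. Measuring each copy in the eigenbasis of a traceless $H$ takes $O(\|H\|^2/\epsilon^2)$ copies for additive error $\epsilon$. That is optimal in the worst case, but the change of basis can be very expensive. Alternatively, for $H=\sum_{j=1}^m a_jP_j$, one can measure a sampled Pauli term on each copy. The circuits are then trivial, but the number of copies is of order $\lambda^2/\epsilon^2$, where $\lambda=\sum_j|a_j|$ can be as large as $\sqrt m\,\|H\|$ [1].

Pauli grouping [2] and classical shadows [3] lie between these extremes. Wu, Kong, Yan, Wei and Liu [4] go further by decomposing $H$ into observables that a shallow parameterized circuit can diagonalize. They ask what limits restricted circuits impose, prove a lower bound for single-copy protocols with a given circuit family, and propose quantum memory as a direction for further work. Du et al. [5] have since determined the depth needed for single-copy fidelity estimation and pure-state parameter estimation.

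Quantum memory is known to save copies when many observables or nonlinear properties are to be learned [6–8]. For one known observable, it cannot improve the worst-case number of copies. This leaves the following question: *How many gates does it take in total to estimate one observable, and does the answer depend on how many copies can be held at once?*

In this work, we answer the question with an algorithm for every Hamiltonian and a matching lower bound for random Pauli Hamiltonians. If $k$ copies can be measured jointly, the optimal total number of operations for these Hamiltonians is

$$
\frac{\|H\|^2}{\epsilon^2}+\frac{\lambda}{\epsilon}+\frac{\lambda^2}{k\epsilon^2},\tag{1}
$$

up to a factor polynomial in $n$ and $\log(\lambda/\epsilon)$. Each doubling of the memory therefore halves the gate count, until one of the first two terms takes over. Those two terms are lower bounds even with unlimited memory. At high precision, the saving over all single-copy protocols can be a factor $2^n/\mathrm{poly}(n)$.

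The algorithm builds on mass production, in which many instances of a computation share one circuit [9–11]. The closest earlier work is by Huggins, Khattar and Wiebe [12], who combine mass-produced data loading with parallel phase estimation [13] to reduce the cost of estimating eigenvalues. We use that combination, together with the parallel memory access of Beals et al. [14], and add a random splitting of $H$ that handles arbitrary states and every memory size. Unitary synthesis from a Boolean oracle [15] also yields polynomial amortized cost at constant error, but its tables can be exponentially large regardless of $m$.

The main technical contribution is the lower bound. For $k=1$, a bound of this type can be obtained from Ref. [4] and the circuit counting of Ref. [16]. For collective measurements, that argument loses a factor of $k$. We remove the loss with a monogamy inequality for collective observables and a martingale argument. The latter adapts an idea that Girish, Sinha, Tal and Wu [17] used for classical communication, and Ref. [18] proves a related classical bound. To our knowledge, no tradeoff between gate count and quantum memory was previously known for estimating a single known observable.

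## II. Expectation value estimation framework with quantum memory

Let $d=2^n$, and let $P_1,\dots,P_m$ be distinct non-identity Pauli operators. We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. For $x\in\mathbb R^m$, put $Q(x)=\sum_jx_jP_j$, so that $H=Q(a)$. The *commutation index* [16, 19] is

$$
\beta=\max_\rho\sum_j\mathrm{Tr}(\rho P_j)^2=\max_{\|x\|=1}\|Q(x)\|^2 .
$$

We write $\mathrm{Var}_\rho(A)=\mathrm{Tr}(\rho A^2)-\mathrm{Tr}(\rho A)^2$. The notation $\tilde O$ hides a fixed power of $\log(2nm\lambda/\epsilon)$.

**Definition.** A *protocol with memory $k$* is a sequence of runs. A run is a sequence of operations of three kinds:

1. load a fresh copy of $\rho$, at most $k$ times per run;
2. apply any two-qubit gate to any two qubits, which may be fresh ancillas;
3. measure one qubit in the computational basis.

All qubits are discarded at the end of a run. Each operation, and the decision to end a run, may depend arbitrarily on $H$, on random bits and on all earlier outcomes. The *cost* is the largest total number of operations in any execution. We denote by $N_k(H,\epsilon)$ the least cost of estimating $\mathrm{Tr}(\rho H)$ to error $\epsilon$ with probability at least $2/3$, for every $\rho$.

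Classical computation is free in this model. The case $k=1$ contains the protocols of Refs. [1–4], and $k=\infty$ places no restriction on memory.

Our protocol splits $H$ into random groups of $k$ terms and spends one run on each group.

**Algorithm 1: Estimation with memory $k$.**

*Input:* $H$, a power of two $k$, and a number of copies $T$ divisible by $k$.

1. Set $u=20\lambda/T$ and write $|a_j|/u=n_j+f_j$, with $n_j$ an integer and $0\le f_j<1$. For each $j$, put $n_j$ entries $\mathrm{sgn}(a_j)P_j$ on a list.
2. If $m\le T/2$, append $f_j\,\mathrm{sgn}(a_j)P_j$ for each $j$. Otherwise, append $\mathrm{sgn}(a_j)P_j$ with probability $f_j$, independently for each $j$.
3. If the list has more than $T$ entries, abort. Otherwise, pad it with zeros to length $T$, shuffle it uniformly, and cut it into $R=T/k$ groups of size $k$. Let $A_r$ be the sum of the $r$-th group.
4. For each $r$, apply the measurement of Proposition 2 to $k$ fresh copies to obtain an estimate $Y_r$ of $\mathrm{Tr}(\rho A_r)$.
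5. Return $v=u\sum_rY_r$.

**Proposition 1.** *Let $0<\epsilon\le\lambda$ and $\mathrm{Var}_\rho(H)\le\sigma^2\le\lambda^2$. For every $k$, there is a nonadaptive protocol with memory $k$ that estimates $\mathrm{Tr}(\rho H)$ to error $\epsilon$, with probability at least $2/3$, from*

$$
T=O\!\left(\frac{\sigma^2}{\epsilon^2}+\frac\lambda\epsilon+\frac{\lambda^2}{k\epsilon^2}+\min\Big\{m,\frac{\sqrt\beta\,\lambda}{\epsilon}\Big\}\right)\tag{2}
$$

*copies. Its cost is $\tilde O(nT)$, and each run has depth $\tilde O(1)$.*

*Proof.* Replace $k$ by the largest power of two not exceeding $\min\{k,\lambda/\epsilon\}$. For a large constant $C$, let $T$ be the least multiple of $k$ that is at least

$$
C\left(\sigma^2/\epsilon^2+\lambda^2/(k\epsilon^2)+\min\{m,\sqrt\beta\lambda/\epsilon\}\right).
$$

Since $k\le\lambda^2/(k\epsilon^2)$, this $T$ satisfies Eq. (2). Use Proposition 2 with $\delta=1/(20R)$. At the price of $1/20$ in failure probability, we may assume that, given the groups, the $Y_r$ are independent and unbiased, with variances at most $\mathrm{Var}_\rho(A_r)/k+1$.

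Fix the padded list $B_1,\dots,B_T$ and let $H'=u\sum_iB_i$. For every shuffle, $v$ has mean $\mathrm{Tr}(\rho H')$. Two given entries share a group with probability $q=(k-1)/(T-1)\le k/T$. Hence

$$
\mathbb E\sum_r\mathrm{Var}_\rho(A_r)=(1-q)\sum_i\mathrm{Var}_\rho(B_i)+\frac{q}{u^2}\mathrm{Var}_\rho(H')\le T+\frac{k\,\mathrm{Var}_\rho(H')}{u^2T}.
$$

The variance of $v$ given the list is thus at most $2u^2T/k+\mathrm{Var}_\rho(H')/T$.

If $m\le T/2$, then $H'=H$ and the algorithm never aborts. Otherwise, $T\ge C\sqrt\beta\lambda/\epsilon$. The expected length of the list is then $T/20$, so the algorithm aborts with probability at most $1/20$. The roundings in Step 2 are independent and unbiased, which gives

$$
\mathbb E\,[\mathrm{Tr}\,\rho(H'-H)]^2\le\frac{u^2}{4}\sum_j\mathrm{Tr}(\rho P_j)^2\le\frac{100\epsilon^2}{C^2},\qquad
\mathbb E\,\mathrm{Var}_\rho(H')\le\sigma^2+u^2T .
$$

In both cases, the executions that do not abort contribute a mean squared error of at most

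$$
\frac{\sigma^2}{T}+\frac{1200\lambda^2}{kT}+\frac{100\epsilon^2}{C^2}\le\frac{\epsilon^2}{5}.
$$

By Markov's inequality, the failure probability is at most $1/5+1/20+1/20<1/3$. The cost and depth follow from Proposition 2. ∎

The choice $\sigma=\|H\|$ is valid for every state, and the classical preprocessing is nearly linear in $n(m+T)$. For $k\ge\lambda/\epsilon$, the cost is

$$
\tilde O\big(n\,(m+\lambda/\epsilon+\sigma^2/\epsilon^2)\big)
$$

for every Hamiltonian. The one-norm then enters through $\lambda/\epsilon$, as in amplitude estimation [13], although we have no access to a circuit that prepares $\rho$.

## III. Collective measurement of a Pauli sum

To apply a sum of $k$ Pauli operators coherently to one copy, a circuit reads a table with $k$ entries. The same table can serve $k$ copies at nearly the same cost. Moreover, the phases acquired by the copies add up, so each copy needs to evolve only for a short time.

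**Proposition 2.** *Let $k$ be a power of two, and let $A=\sum_{l=1}^kw_lP_{j_l}$ with $w_l\in[-1,1]$. For $0<\delta<1$, there is a circuit on $k$ copies with $nk\,\mathrm{polylog}(2nk/\delta)$ operations and depth $\mathrm{polylog}(2nk/\delta)$, whose output is within total variation distance $\delta$ of a random variable $Y$ with*

$$
\mathbb EY=\mathrm{Tr}(\rho A),\qquad \mathrm{Var}(Y)\le\mathrm{Var}_\rho(A)/k+1 .
$$

*Proof.* We use the three primitives of Appendix A. Write a table whose $l$-th word holds the $2n$-bit name of $P_{j_l}$ and a $b$-bit approximation of $\arccos w_l$. On one copy, perform the following steps.

1. Apply Hadamard gates to an index register of $\log_2k$ qubits, and look up the indexed word.
2. Controlled on that word, apply the named Pauli operator to the copy and rotate a flag qubit by the stored angle.
3. Undo the lookup and the Hadamard gates.

The word register returns to zero exactly. The block of this unitary in which the index and flag are zero equals $A/k$, up to an error $O(2^{-b})$. Apart from the two lookups, the circuit has $O(n+b+\log k)$ gates. To control it, we need only control Step 2, which can be done in depth $O(b+\log n)$.

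By Lemma 2, a controlled evolution $e^{isA}$ with $|s|\le5/k$ can be implemented to error $\eta$ with $O(\log(1/\eta))$ uses of this unitary, for $b=O(\log(1/\eta))$. Run the same circuit on all $k$ copies in parallel, with the control qubit fanned out. The lookups then occur simultaneously and address one table. By Lemma 1, each round of $k$ lookups takes $k(n+b)$ gates up to a polylogarithmic factor, and has polylogarithmic depth.

Now apply Lemma 3 to $B=\sum_{i=1}^kA^{(i)}$, where $A^{(i)}$ acts on copy $i$. Take $t=5/k$, and let $D$ be the least power of two with $D\ge5k$ and $D^2\ge14/\delta$. The required coupling is a product of $\log_2D$ controlled evolutions of the kind just constructed. An inverse-polynomial $\eta$ makes their total error at most $\delta/2$.

Measuring $B$ on $\rho^{\otimes k}$ gives mean $k\,\mathrm{Tr}(\rho A)$ and variance $k\,\mathrm{Var}_\rho(A)$. The pointer adds independent centered noise of variance at most $25/t^2=k^2$. Dividing the outcome by $k$ proves the claim. ∎

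## IV. Collective measurement of a general observable

With a much larger memory, both the logarithmic factors and the constant-factor loss in variance can be removed. No Pauli decomposition is needed.

**Proposition 3.** *Let $H$ be any $n$-qubit observable with $\|H\|\le1$. Let $M\ge4^n$ be a power of two, and let $k=M^{10}$. There is a circuit on $k$ copies with $O(nk)$ operations whose output is within total variation distance $O(k^{-0.15})$ of an unbiased estimator of $\mathrm{Tr}(\rho H)$ with variance at most*

$$
\big(\mathrm{Var}_\rho(H)+25k^{-0.1}\big)/k .
$$

*The implied constants are absolute.*

*Proof.* The operator $V=Z\otimes H+X\otimes\sqrt{\mathbb I-H^2}$, acting on a flag qubit and one copy, is a traceless Hermitian unitary. It is therefore conjugate to a single-qubit $Z$ by a circuit of $O(4^n)$ gates.

Divide the copies into batches of $M$. In a batch, let $S$ apply Hadamard gates to an index register and then move the indexed copy to the first position. A binary tree of controlled swaps does this with $O(nM)$ gates. Let $\Pi$ project the index and flag onto zero, and put

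$$
W=S^\dagger VS,\qquad W'=(2\Pi-\mathbb I)W(2\Pi-\mathbb I),
$$

where $V$ acts on the first position. Then $(W+W')/2$ preserves the range of $\Pi$ and acts there as $M^{-1}\sum_iH^{(i)}$, summed over the batch. The symmetric product formula gives

$$
\big\|e^{i\tau W/4}e^{i\tau W'/2}e^{i\tau W/4}-e^{i\tau(W+W')/2}\big\|=O(|\tau|^3).
$$

Apply Lemma 3 to $\sum_{i=1}^kH^{(i)}$ with $D=k$ and $t=k^{-0.45}$. For pointer value $p$, each batch needs the product above with $\tau=Mtp/D$. This angle is linear in the bits of $p$, so a batch costs $O(nM+4^n+\log k)=O(nM)$ gates. The total error is $O((k/M)(Mt)^3)=O(k^{-0.15})$. After division by $k$, the pointer noise has variance at most $25/(tk)^2=25k^{-1.1}$. ∎

## V. Lower bound for gate complexity

We now show that the dependence on $k$ in Proposition 1 cannot be improved in general, however the circuits are optimized.

**Proposition 4 (Gate–memory lower bound).** *There are absolute constants $c>0$ and $m_0$ with the following property. Fix any $m\ge m_0$ distinct non-identity Pauli operators, any $k\in\{1,2,\dots,\infty\}$ and any $0<\epsilon\le\frac1{60}\sqrt{m/n}$. Let $H=Q(g)$, where $g$ is a standard Gaussian vector. With probability at least $0.9$, we have $m/2\le\lambda\le2m$, $\|H\|\le4\sqrt{nm}$, and*

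$$
N_k(H,\epsilon)\ \ge\ \frac{c\,m}{\epsilon^2}+\frac{c}{\beta\log(nm/\epsilon)}\left(\frac m\epsilon+\frac{m^2}{k\epsilon^2}\right).\tag{3}
$$

The proof views a run as a conversation between a controller, who knows $H$, and a device holding the copies. Each instruction conveys only logarithmically many bits about $H$. We show that one bit buys at most $O(\beta k)$ Fisher information.

The difficulty is that measurements can correlate the copies, so that a collective observable has conditional second moment of order $\beta k^2$ instead of $\beta k$. The inequality in Appendix B shows that this happens in few directions. In the analysis, the controller reveals its input along each such direction as soon as it appears. A Gaussian interpolation then turns the bound on Fisher information into a bound at finite precision. The full proof is in Appendix C.

For random Pauli operators, the upper and lower bounds meet.

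**Proposition 5 (Optimal tradeoff).** *Let $m\le2^n$ be sufficiently large, and let $P_1,\dots,P_m$ be a uniformly random set of non-identity Pauli operators. Take $H$, $k$ and $\epsilon$ as in Proposition 4. With probability at least $0.8$, $N_k(H,\epsilon)$ equals expression (1) up to a factor $\mathrm{poly}(n,\log(m/\epsilon))$.*

*Proof.* By Theorem 2.1 of Liu [20], $M=Cd\log^6d$ independent uniform Pauli operators have the rank-one restricted isometry property with probability at least $0.99$, for a large constant $C$. In particular, their squared expectation values sum to $O(M/d)$ in every pure state, and by convexity in every state. With probability $1-o(1)$, these draws contain $m$ distinct non-identity operators. The first $m$ of them form a uniformly random set, so $\beta=O(n^6)$. Now combine Proposition 1, taking $\sigma=\|H\|$, with Proposition 4. ∎

For example, take $m=2^n$ and divide $H$ by $4\sqrt{nm}$, so that $\|H\|\le1$. For $\epsilon\le1/(240n)$, the optimal costs are as follows, up to polylogarithmic factors in $m/\epsilon$.

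| Precision | Cost with $k=1$ | Cost with $k=\infty$ | Memory needed to reach it |
|---|---|---|---|
| $\epsilon\ge m^{-1/2}$ | $m/\epsilon^2$ | $\sqrt m/\epsilon$ | $\sqrt m/\epsilon$ |
| $\epsilon\le m^{-1/2}$ | $m/\epsilon^2$ | $1/\epsilon^2$ | $m$ |

In the second row, these instances are as hard as any. Every $m$-term Hamiltonian with $\|H\|\le1$ has $\lambda\le\sqrt m$, so Proposition 1 gives it cost $\tilde O(n(1+m/k)/\epsilon^2)$.

The factor $\beta$ in Eq. (3) cannot be dropped. A dense Gaussian Hamiltonian has $m=4^n-1$ and $\beta=2^n-1$, so Eq. (3) gives $N_1=\tilde\Omega(8^n/\epsilon^2)$. Global classical shadows use $O(\mathrm{Tr}(H^2)/\epsilon^2)=O(8^n/\epsilon^2)$ copies with $O(n^2)$ gates each [3]. On these Hamiltonians, therefore, no single-copy parameterized circuit improves the total gate count of classical shadows by more than $\mathrm{poly}(n,\log(m/\epsilon))$.

## VI. Conclusion and discussion

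We have shown that quantum memory reduces the gate cost of estimating one known observable, even though it does not reduce the optimal number of copies. Shallow circuits on $k$ copies divide the sampling overhead by $k$. For random Pauli Hamiltonians, no adaptive circuit does substantially better.

Three questions remain. First, our bounds differ by a factor polynomial in $n$ and $\beta$, so they do not determine the optimal exponent for molecular Hamiltonians, where $m$ is itself polynomial in $n$. Second, the $k$-dependent term in Eq. (3) assumes that the memory is emptied between runs. We have not proved it for a register of bounded size that stays coherent while copies stream through it. Third, the circuits assume noiseless gates and arbitrary connectivity, and it is open at what size they become cheaper in practice.

## Appendix A: Review of circuit primitives

**Lemma 1** (Parallel lookup, Theorem 5 of Ref. [14]). *For $K$ words $x_1,\dots,x_K$ of $b$ bits, the map*

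$$
|j_1,\dots,j_K\rangle|y_1,\dots,y_K\rangle|x\rangle\mapsto|j_1,\dots,j_K\rangle|y_1\oplus x_{j_1},\dots,y_K\oplus x_{j_K}\rangle|x\rangle
$$

*has an exact circuit with clean ancillas, of depth $\mathrm{polylog}(Kb)$ and width $Kb\,\mathrm{polylog}(Kb)$.*

**Lemma 2** (Hamiltonian simulation [21, 22]). *Let $A$ be Hermitian, and let $U$ be a unitary with $a$ ancillas such that $\|\alpha\langle0|U|0\rangle-A\|\le\eta/(2|s|)$. There is a circuit $V$ with $\|\langle0|V|0\rangle-e^{isA}\|\le\eta$. It uses $U$, $U^\dagger$ or their controlled versions $O(\alpha|s|+\log(1/\eta))$ times, with $O(a)$ further gates per use.*

Since $e^{isA}$ is unitary, the full output state of $V$, including its ancillas, is within $O(\sqrt\eta)$ of the ideal one.

The third primitive is phase estimation with the optimal clock state of Ref. [23].

**Lemma 3.** *Let $B$ be Hermitian, let $t>0$, and let $D\ge t\|B\|$ be a power of two. One use of $\sum_{p=0}^{D-1}|p\rangle\langle p|\otimes e^{iptB/D}$ and $O(\log^2D)$ further operations produce an output within total variation distance $7/D^2$ of $E+\xi$. Here $E$ is distributed as a measurement of $B$, and $\xi$ is independent of $E$, with mean zero and variance at most $25/t^2$.*

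*Proof.* Prepare the pointer with amplitudes $\phi_p\propto\sin\frac{\pi(p+1)}{D+1}$. This state is a sum of two product states, so it takes $O(\log D)$ gates [24]. After the coupling, apply the phase $e^{ip\omega}$ for a uniformly random $\omega$, measure in the Fourier basis, and subtract $\omega$.

The result is $tE/D+e$ modulo $2\pi$, where $e\in[-\pi,\pi]$ has the symmetric density $|\sum_p\phi_pe^{ipe}|^2/2\pi$. We have $\mathbb E\cos e=\sum_p\phi_p\phi_{p+1}=\cos\frac\pi{D+1}$. Since $e^2\le\frac{\pi^2}2(1-\cos e)$, it follows that $\mathbb Ee^2\le25/D^2$. Reduction to $[-\pi,\pi]$ changes the result only if $|e|>2$, which has probability at most $7/D^2$. Finally, multiply by $D/t$. ∎

## Appendix B: A monogamy inequality for collective observables

Call Hermitian matrices $A_1,\dots,A_r$ a *contractive family* if $\|\sum_ax_aA_a\|\le\|x\|$ for all real $x$. Write $\hat A=\sum_{i=1}^kA^{(i)}$. Each $\hat A_a^2$ can have norm $k^2$. The next lemma shows that they cannot all be that large in the same state.

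**Lemma 4.** *Every contractive family satisfies $\sum_{a=1}^r\hat A_a^2\le(4k^2+16kr)\,\mathbb I$.*

*Proof.* Let $\Lambda^2$ be the supremum of $\sum_a\|\hat A_a\psi\|^2$ over unit vectors $\psi$ and contractive families of size $r$. It is at most $k^2r$, hence finite.

Fix such a family and vector. We couple them weakly to $r$ commuting pointers. Put $A(p)=\sum_ap_aA_a$ and $U_p=e^{iA(p)}$. Let $\phi>0$ be such that $\phi^2$ is the Gaussian density on $\mathbb R^r$ with covariance $\tau^2\mathbb I$, where $\tau=1/(8\sqrt r)$. Define

$$
f(p)=\phi(p)\,U_p^{\otimes k}\psi,\qquad J=\mathrm{Re}\sum_a\big\langle f,\hat A_a(-i\partial_a)f\big\rangle_{L^2}.
$$

Set $B_a=\int_0^1U_{sp}^\dagger A_aU_{sp}\,ds$ and $C_a=U_p^\dagger A_aU_p$. For each $p$, both families are contractive, and

$$
-i\partial_af=(-i\partial_a\phi)\,U_p^{\otimes k}\psi+\phi\,U_p^{\otimes k}\hat B_a\psi.\tag{4}
$$

We first bound $J$ from above. In the Fourier domain, $\sum_a\hat A_a(-i\partial_a)$ is multiplication by $\sum_ax_a\hat A_a$, which has norm at most $k\|x\|$. Also, $\sum_a\|\partial_a\phi\|_{L^2}^2=r/(4\tau^2)=16r^2$. Plancherel's theorem and Eq. (4) give

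$$
J\le k\Big(\sum_a\|\partial_af\|_{L^2}^2\Big)^{1/2}\le k(4r+\Lambda).
$$

For the lower bound, the first term in Eq. (4) contributes a purely imaginary number to the inner product. Hence

$$
J=\mathbb E_{p\sim\phi^2}\,\mathrm{Re}\sum_a\langle\hat C_a\psi,\hat B_a\psi\rangle .
$$

Since $\|U_{sp}-\mathbb I\|\le\|p\|$, the families $(B_a-A_a)/(2\|p\|)$ and $(C_a-A_a)/(2\|p\|)$ are contractive. Two applications of Cauchy–Schwarz, together with $\mathbb E\|p\|\le1/8$, yield

$$
J\ge\sum_a\|\hat A_a\psi\|^2-4\Lambda^2\,\mathbb E\|p\|\ge\sum_a\|\hat A_a\psi\|^2-\Lambda^2/2 .
$$

Combining the two bounds and taking the supremum gives $\Lambda^2\le2k\Lambda+8kr$. The claim follows from $2k\Lambda\le\Lambda^2/2+2k^2$. ∎

## Appendix C: Proof of Proposition 4

### 1. Fisher information per operation

Fix a finite $k$, a length bound, and a set of $I$ allowed operations, which we call instructions. A *circuit* is a nonempty deterministic decision tree over these instructions that describes one run with at most $k$ loads. There are finitely many circuits. Each defines a POVM $\{E_y\}$ on $k$ copies, where $E_y$ acts trivially on the copies not loaded on branch $y$.

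Fix a state $\rho\ge\mathbb I/(2d)$ and define

$$
A(x)=\tfrac1d\,\rho^{-1/2}Q(x)\rho^{-1/2},\qquad X(x)=\sum_{i=1}^kA(x)^{(i)} .
$$

Then $\mathrm{Tr}\,\rho A(x)=0$ and $\|A(x)\|^2\le\gamma\|x\|^2$, with $\gamma=4\beta$. For each outcome with $E_y\ne0$, put

$$
p_y=\mathrm{Tr}(E_y\rho^{\otimes k}),\qquad \sigma_y=\sqrt{\rho^{\otimes k}}\,E_y\sqrt{\rho^{\otimes k}}\,/\,p_y .\tag{5}
$$

When $\rho$ moves in the direction $Q(x)/d$, the derivative of $\ln p_y$ is $\mathrm{Tr}\,\sigma_yX(x)$. We write this score as $\langle s_y,x\rangle$. Let $\ell_y$ be the number of operations on branch $y$. The largest Fisher information per operation is

$$
\Phi(\rho,x)=\max_{\text{circuits}}\ \frac{\sum_yp_y\langle s_y,x\rangle^2}{\sum_yp_y\ell_y}.
$$

The maximizing circuit may depend on $x$.

**Lemma 5.** *For a standard Gaussian vector $x$, we have $\mathbb E_x\Phi(\rho,x)=O(\beta k\ln(2I))$.*

*Proof.* Draw $x$ and select the first maximizing circuit in a fixed order. Run it on $\rho$ with probability $1/\sum_yp_y\ell_y$, and otherwise halt at once. Let $\ell$ and $s$ be the length and score vector of this experiment, both zero if it halts at once. Then

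$$
\mathbb E\,\ell=1,\qquad\mathbb E\langle s,x\rangle^2=\mathbb E\,\Phi(\rho,x).
$$

*Step 1: a martingale of states.* The *history* records the instructions and outcomes so far. It determines a POVM element, and hence a state $\sigma_t$ through Eq. (5), without reference to $x$. Issuing an instruction leaves $\sigma_t$ unchanged. Given the history, a measurement outcome is independent of $x$, and the new state averages to the old one.

We reveal each outcome gradually. Suppose the less likely outcome has probability $2^{-j}q>0$, with $j\ge0$ an integer and $q\in(1/4,1/2]$. Toss $j$ fair coins and then a coin with heads probability $q$, stopping at the first tails. Declare the less likely outcome if all tosses are heads.

Record these tosses in the history. During the tosses, let $\sigma_t$ be the conditional expectation of the state after the outcome. Each step is now an *instruction step*, which leaves $\sigma_t$ unchanged, or a *coin step*, in which both results have probability at least $1/4$. Pad all histories to a common finite length with idle steps.

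Define the real positive semidefinite matrix $C_t$ by

$$
v^TC_tv=\mathrm{Tr}\,\sigma_tX(v)^2 .
$$

It is linear in $\sigma_t$. Thus $C_t$ is a martingale with $C_0\le\gamma k\,\mathbb I$ and $C_{t+1}\le4C_t$.

*Step 2: few directions become large.* Let $\Theta=32\gamma k$ and $V_0=\{0\}$. To obtain $V_t$ from $V_{t-1}$, repeatedly adjoin a unit vector $v$, orthogonal to the current subspace, with $v^TC_tv>\Theta$. Stop when no such vector remains. Make these choices as a function of the history. Then $v^TC_tv\le\Theta\|v\|^2$ on $V_t^\perp$.

Let $v_1,\dots,v_r$ be all the adjoined vectors, and let $C$ be the final matrix. If $k'\le\min\{k,\ell\}$ copies were loaded, the final state has the form $\sigma'\otimes\rho^{\otimes(k-k')}$. Applying Lemma 4 to the loaded copies, and using $\mathrm{Tr}\,\rho A(v)=0$ for the others, gives

$$
\sum_av_a^TCv_a\le\gamma\big(4k'^2+16k'r+(k-k')r\big)\le\gamma k(4\ell+16r).
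$$

By the martingale property, the left side has expectation at least $\Theta\,\mathbb Er$. Hence $32\,\mathbb Er\le4+16\,\mathbb Er$, so $\mathbb Er\le1/4$.

In one last idle step, adjoin the score vector $s$. The final subspace $V$ satisfies $\mathbb E\dim V\le5/4$.

*Step 3: a potential function.* Let $\Pi_t$ project onto $V_t$. Let $\mathcal F_t$ be generated by the history at time $t$ and by $\Pi_tx$. Set

$$
h_t=\mathbb E[x\mid\mathcal F_t],\qquad\Delta_t=h_{t+1}-h_t .
$$

Then $h_t$ is a martingale with $h_0=0$. Since $\Pi_th_t=\Pi_tx=\Pi_th_{t+1}$, we have $\Delta_t\perp V_t$. We claim that

$$
\mathbb E\,h_{t+1}^TC_{t+1}h_{t+1}=\mathbb E\,h_t^TC_th_t+\mathbb E\,\Delta_t^TC_{t+1}\Delta_t .\tag{6}
$$

In an instruction or idle step, this follows from $C_{t+1}=C_t$ and $\mathbb E[\Delta_t\mid\mathcal F_t]=0$. In a coin step, the toss is independent of $x$ given the history. Therefore $\mathbb E[C_{t+1}\mid\mathcal F_t]=C_t$, and $\Delta_t$ has mean zero given $\mathcal F_t$ and the toss. These two facts again give Eq. (6).

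By Steps 1 and 2, $\Delta_t^TC_{t+1}\Delta_t\le4\Theta\|\Delta_t\|^2$. Let $h$ be the final value of $h_t$ and $\sigma$ the final state. Because $s\in V$,

$$
\langle s,x\rangle^2=\langle s,h\rangle^2=(\mathrm{Tr}\,\sigma X(h))^2\le h^TCh .
$$

Summing Eq. (6) and using the orthogonality of martingale increments gives

$$
\mathbb E\,\Phi(\rho,x)\le4\Theta\,\mathbb E\|h\|^2.\tag{7}
$$

*Step 4: the instructions reveal little.* Generate all tosses, and the initial decision to halt, from uniform random variables independent of $x$. Let $\tilde h$ be the conditional mean of $x$ given these variables, the final history and the projection of $x$ onto $V$. By Jensen's inequality, $\mathbb E\|h\|^2\le\mathbb E\|\tilde h\|^2$.

Fix the uniform variables. The history is now determined by its string of instructions. It partitions $\mathbb R^m$ into cells, with at most $I^\ell$ cells of length $\ell$.

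Consider a cell $K$ with subspace $V$. For $z\in V$, let $w(z)$ be the Gaussian measure of the slice $\{z'\in V^\perp:z+z'\in K\}$, and let $b(z)$ be its centroid. On this slice, $\tilde h=z+b(z)$. Jensen's inequality gives

$$
e^{\|b\|^2}\le\mathbb E[e^{\langle b,z'\rangle}\mid\text{slice}]\le e^{\|b\|^2/2}/w ,
$$

so $e^{\|b\|^2/4}\le w^{-1/2}$. Consequently,

$$
\mathbb E\big[\mathbf 1_Ke^{\|\tilde h\|^2/4}\big]\le\mathbb E_z\big[w(z)^{1/2}e^{\|z\|^2/4}\big]\le2^{\dim V/2}.
$$

Summing over cells and averaging over the uniform variables, we obtain

$$
\mathbb E\big[e^{\|\tilde h\|^2/4}\,2^{-\dim V/2}\,(2I)^{-\ell}\big]\le\sum_{\ell\ge0}2^{-\ell}=2 .
$$

A final use of Jensen's inequality, with $\mathbb E\ell=1$ and $\mathbb E\dim V\le5/4$, gives $\mathbb E\|\tilde h\|^2\le11\ln(2I)$. Substituting into Eq. (7) proves the lemma. ∎

### 2. From Fisher information to estimation

*Proof of Proposition 4.* First suppose that $k\le m/\epsilon$. Let

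$$
N=\left\lfloor\frac{c_1m^2}{\beta k\epsilon^2\log(nm/\epsilon)}\right\rfloor
$$

for a small constant $c_1$. We rule out protocols of cost at most $N$, and may assume $N\ge1$ for this purpose.

*Discretization.* Name the qubits of each run in order of first use, so that at most $(n+2)N$ names are needed. Replace every gate by a nearest element of a fixed $1/(100N)$-net of $U(4)$ in spectral norm. Such a net has $\mathrm{poly}(N)$ elements. On every input, the output distribution changes by at most $1/100$ in total variation. We thus obtain an instruction set, independent of $g$, with $\ln(2I)=O(\log(nm/\epsilon))$. Define $\Phi$ using this set and the length bound $N$. Put $\Phi(\rho,x)=0$ unless $\rho\ge\mathbb I/(2d)$.

*Interpolation.* We use the rotation argument of Maurey and Pisier [25]. Let $z$ be an independent standard Gaussian vector, and let $\theta=5\epsilon/m$. For $0\le\varphi\le\pi/2$, define

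$$
y_\varphi=g\sin\varphi+z\cos\varphi,\qquad x_\varphi=g\cos\varphi-z\sin\varphi,\qquad\rho_\varphi=\frac{\mathbb I+\theta Q(y_\varphi)}{d}.
$$

The derivative of $\rho_\varphi$ is $\theta Q(x_\varphi)/d$. For each $\varphi$, the vectors $x_\varphi$ and $y_\varphi$ are independent standard Gaussians. Lemma 5 therefore applies conditionally on $y_\varphi$. By Jensen's and Markov's inequalities, with probability at least $0.98$,

$$
\int_0^{\pi/2}\sqrt{\Phi(\rho_\varphi,x_\varphi)}\,d\varphi=O\Big(\sqrt{\beta k\log(nm/\epsilon)}\Big).\tag{8}
$$

The matrix Gaussian inequality [26] states that $\Pr[\|Q(g)\|\ge t]\le2d\,e^{-t^2/(2m)}$. Hence $\|Q(g)\|$ and $\|Q(z)\|$ are both at most $4\sqrt{nm}$ with probability at least $0.99$. By Chebyshev's inequality, with probability $1-O(1/m)$ we also have

$$
\big|\|g\|^2-m\big|\le\frac m4,\qquad|\langle g,z\rangle|\le\frac m4,\qquad\|z\|^2\le2m,\qquad\frac m2\le\lambda\le2m .
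$$

For $m\ge m_0$, with probability at least $0.9$ over $g$, there is a $z$ for which all these properties hold. Fix such $g$ and $z$.

The assumption on $\epsilon$ gives $\theta\|Q(y_\varphi)\|\le20\sqrt2\,\epsilon\sqrt{n/m}\le1/2$. Thus every $\rho_\varphi$ is a state with $\rho_\varphi\ge\mathbb I/(2d)$. The endpoint energies differ by

$$
\mathrm{Tr}\,H(\rho_{\pi/2}-\rho_0)=\theta\big(\|g\|^2-\langle g,z\rangle\big)\ge5\epsilon/2 .
$$

*The cost of distinguishing the endpoints.* Suppose that a protocol of cost at most $N$ succeeds for $H=Q(g)$. Discretize it, and accept when its output exceeds the midpoint of the two energies. Its acceptance probability $\alpha(\varphi)$ on $\rho_\varphi$ satisfies $\alpha(\pi/2)-\alpha(0)\ge0.3$. By averaging, we can fix its random bits and keep this gap.

The score of the whole transcript is the sum of the scores of its runs. Given the earlier runs, each score has mean zero. Its second moment is at most $\theta^2\Phi(\rho_\varphi,x_\varphi)$ times the expected length of that run. The total Fisher information is therefore at most $\theta^2N\Phi(\rho_\varphi,x_\varphi)$. By Cauchy–Schwarz,

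$$
|\alpha'(\varphi)|\le\theta\sqrt{N\,\Phi(\rho_\varphi,x_\varphi)} .
$$

Integrating and using Eq. (8), we find

$$
0.3\le O\Big(\theta\sqrt{N\beta k\log(nm/\epsilon)}\Big)=O(\sqrt{c_1}),
$$

which is false for small $c_1$. Hence $N_k(H,\epsilon)>N$. Since $m/\epsilon\le m^2/(k\epsilon^2)$, this proves the second part of Eq. (3) when $k\le m/\epsilon$.

*Larger memory.* If $k>m/\epsilon$, apply the argument with $k_*=\lfloor m/\epsilon\rfloor$. Any protocol either costs more than $k_*$, or loads at most $k_*$ copies in total and so has memory $k_*$. In both cases its cost is $\Omega\big(m/(\beta\epsilon\log(nm/\epsilon))\big)$, as required.

*The number of copies.* The relative entropy of the endpoints satisfies

$$
D(\rho_{\pi/2}\|\rho_0)\le\mathrm{Tr}\big[(\rho_{\pi/2}-\rho_0)^2\rho_0^{-1}\big]\le2\theta^2\|g-z\|^2\le200\epsilon^2/m .
$$

By additivity and Pinsker's inequality, distinguishing them requires $\Omega(m/\epsilon^2)$ copies, and each copy costs one operation. Averaging the two lower bounds gives Eq. (3). ∎
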